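# Average-Case Weight Lower Bounds for AC⁰ with a Threshold Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2010 Gopalan and Servedio [GS10] gave a uniform-distribution learning algorithm for Threshold-of-AC⁰ circuits and separated this class from Majority-of-AC⁰. Their separating function becomes easy once an inverse-polynomial fraction of errors is allowed. We separate the two classes under the uniform distribution. For every $\epsilon(n)=(\log n)^{-\omega(1)}$ there are size-$n$ Threshold-of-AND circuits that polynomial-size, constant-depth Majority-of-AC⁰ circuits cannot approximate to error $\epsilon$. For fixed depth $d$ and $1/n\le\epsilon\le(\log n)^{-500d}$, the smallest approximator of our example has size $n^{\Theta(\log(1/\epsilon)/(d\log\log n))}$.

At error $1/n$ far larger weights can be forced. We give a size-$n$ example for which every depth-$d$ Threshold-of-AC⁰ approximator of size at most $n^{(\log\log n)/20}$ has weight $\exp(n^{\Omega(1/(d(\log\log n)^2))})$.

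The first result uses a pointwise form of Minsky–Papert symmetrization, which we derive from the recent proof of the Gotsman–Linial conjecture. The second does not depend on that proof.

## 1 Introduction

Linial, Mansour and Nisan [LMN93] showed that AC⁰ is learnable under the uniform distribution in quasi-polynomial time. Jackson, Klivans and Servedio [JKS02] extended this to MAC⁰, where a Majority gate sits on top of the AC⁰ circuits. They asked about TAC⁰, where the top gate has arbitrary weights. Gopalan and Servedio [GS10] answered with a Fourier concentration bound. The strong form of their bound assumed a conjecture of Gotsman and Linial [GL94], which has now been proved [Ope26].

To show that their algorithm handles new functions, [GS10] proved that the halfspace $U_{n,4n}$ of [GHR92] requires exponential-size MAC⁰ circuits. That theorem concerns exact computation. Keeping only the $O(\log(n/\epsilon))$ largest weight classes of $U_{n,4n}$ gives a Majority gate of fan-in $\mathrm{poly}(n/\epsilon)$ with error $\epsilon$. The theorem therefore leaves open whether large weights give polynomial-size circuits any extra power in the setting of the learning problem.

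For simpler classes, errors help a great deal. Every halfspace has an $\epsilon$-approximator of weight $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$ [DDFS14]. Every polynomial threshold function (PTF) of constant degree has a polynomial-weight approximator at constant error [DSTW14].

Known lower bounds do not settle the question. The weight bounds of [GHR92, Bei94, Hås94, Pod08, Pod09] are worst-case. They can be made to tolerate error $\epsilon$ by placing the hard function on fewer than $\log(1/\epsilon)$ variables, but it then has a DNF of size $1/\epsilon$. Average-case bounds based on noise sensitivity [GS10, CSS18] apply to MAC⁰ and TAC⁰ alike. We know of no earlier superpolynomial separation of these classes at any fixed inverse-polynomial error.

### 1.1 Our Results

We show that large weights remain necessary under the uniform distribution. In the statements below, all implied constants are absolute.

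#### 1.1.1 Separating TAC⁰ from MAC⁰ on average

**Theorem 1** *For every $d\ge2$ and all sufficiently large $n$ there is an explicit depth-2 TAC⁰ circuit $F$ of size at most $n$ with the following property. For every $1/n\le\epsilon\le(\log n)^{-500d}$, the smallest depth-$d$ MAC⁰ circuit that $\epsilon$-approximates $F$ has size*
$$n^{\Theta\left(\frac{\log(1/\epsilon)}{d\log\log n}\right)}.$$

Letting $d$ grow slowly enough with $n$ gives a single family that defeats all constant depths.

**Corollary 2** *For every $\epsilon(n)=(\log n)^{-\omega(1)}$, some family of size-$n$, depth-2 TAC⁰ circuits has no $\epsilon(n)$-approximators in polynomial-size, constant-depth MAC⁰.*

The exponential size gap of [GS10] cannot survive at errors $\epsilon=n^{-o(1)}$. By [GS10, Theorem 14] and [Ope26], a polynomial-size TAC⁰ circuit has all but $\epsilon$ of its Fourier weight below degree $t=\mathrm{polylog}(n)/\epsilon^2$. Rounding these coefficients gives a MAC⁰ circuit of size $n^{O(t)}$ and error $O(\epsilon)$.

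#### 1.1.2 Weight lower bounds

The approximator just described buys small weights with superpolynomial size. If its size must stay nearly polynomial, an approximator may need weights far beyond quasi-polynomial.

**Theorem 3** *For every $d\ge2$ and all sufficiently large $n$ there is an explicit depth-2 TAC⁰ circuit $G$ of size at most $n$ with the following property. Every depth-$d$ TAC⁰ circuit of size at most $n^{(\log\log n)/20}$ that $(1/n)$-approximates $G$ has weight at least*
$$\exp\left(n^{\Omega\left(1/(d(\log\log n)^2)\right)}\right).$$

The approximator is free to choose new AC⁰ subcircuits as well as new weights. The proof of Theorem 3 does not use [Ope26], so the separation at error $1/n$ is independent of that preprint.

## 2 Preliminaries

### 2.1 MAC⁰, TAC⁰ and weight

Bits take values $\pm1$, logarithms are base 2, and $\mathrm{sign}(0)=1$. A circuit *$\epsilon$-approximates* a function if they disagree on at most an $\epsilon$ fraction of inputs.

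A depth-$d$ TAC⁰ circuit has the form $C=\mathrm{sign}(w_0+\sum_iw_iC_i)$. The $w_i$ are integers, and the $C_i$ are AND/OR circuits of depth at most $d-1$ over literals. Its *weight* is $W=\sum_{i\ge0}|w_i|$. Its *size* counts the gates and the wires into the top gate. A MAC⁰ circuit has a Majority gate on top, so its weight is at most its size. Conversely, a TAC⁰ circuit of size $S$ and weight $W$ can be written as a MAC⁰ circuit of size $O(SW)$ and the same depth.

We associate with $C$ the function $P=2(w_0+\sum_iw_iC_i)+1$. It satisfies
$$C=\mathrm{sign}(P),\qquad 1\le|P(x)|\le2W+1\quad\text{for all }x.\tag{1}$$

### 2.2 Polynomials

Write $x^i$ for $x$ with bit $i$ flipped. The Gotsman–Linial bound is the following.

**Theorem 4 ([Ope26])** *If $q$ has degree at most $D$ on $\{-1,1\}^N$, then for uniform $x$ and $i$,*
$$\Pr[\mathrm{sign}\,q(x)\ne\mathrm{sign}\,q(x^i)]\le8D/\sqrt N.$$

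We also use three classical facts about polynomials of degree at most $D$.

- *Symmetrization* [MP69]. The average of $q$ over the points with exactly $t$ ones is a polynomial in $t$ of degree at most $D$.
- *Hypercontractivity* [O'D14, Chapter 9]. On the uniform cube, $\|q\|_2\le3^D\|q\|_1$.
- *The Markov brothers' inequality.* A univariate $g$ satisfies $\max_{[0,s]}|g'|\le(2D^2/s)\max_{[0,s]}|g|$.

### 2.3 Random restrictions

A restriction $\rho\sim\mathcal R_p$ independently leaves each variable free with probability $p$ and otherwise fixes it at random. We identify restrictions with subcubes. The proof of Lemma 3 in [GS10] establishes the following.

**Lemma 5 ([GS10])** *Let $C$ be a depth-$d$ TAC⁰ circuit of size at most $S$. Let $0<p'<1$ and $p=p'/(10^{d-1}(4\log S)^{d-2})$. Except with probability $S^{-2}+S^5(4ep'\log S/D)^D$ over $\rho\sim\mathcal R_p$, every $C_i$ has degree at most $D$ on $\rho$.*

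### 2.4 Parameters

Fix $d\ge2$ and let $n$ be large. Put
$$s=(2\lceil\log n\rceil)^{8d},\qquad m_0=s^{24},\qquad m=s^{28},\qquad r=\left\lfloor\frac{\log n}{10\log m}\right\rfloor.$$
Thus $\log m=\Theta(d\log\log n)$, $r\to\infty$, $2^r=n^{o(1)}$, and $n^{1/11}\le m^r\le n^{1/10}$.

The variables of our functions are divided into at most $m$ *blocks* of $m$ bits each. Any dummy variables in an approximator can be fixed without increasing its error. The *level* of a block $z$ is the integer $L(z)=\frac12\sum_iz_i$.

A *random path* $y_0,\dots,y_s$ in a cube of even dimension starts at a uniform point with equally many $+1$'s and $-1$'s. Each step changes a uniformly chosen $-1$ to $+1$.

### 2.5 Sketch of the argument

By (1), it suffices to find two points at which the values of $|P|$ have a large ratio.

The function $F$ finds the first block with nonzero level and outputs a sign that alternates over levels $1,\dots,r+1$. A low-degree univariate polynomial with this many alternations is $n^{\Omega(1)}$ times smaller at level 0 than at some level up to $s$. Reaching level 0 costs only a polylogarithmic factor in probability. So $k$ blocks should force weight $n^{\Omega(k)}$ at error $m^{-O(k)}$. Accumulating growth along a decision list in this way goes back to Beigel's analysis of ODD-MAX-BIT [Bei94].

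The obstacle is that symmetrization does not tolerate errors: a few wrong points with huge values of $|P|$ can control an average. We proceed in two stages.

1. A random restriction makes $P$ a low-degree polynomial.
2. Along a random path, the individual values of such a polynomial follow a univariate polynomial up to a factor of two. Paths are short enough to miss all the errors.

For Theorem 3 we place a narrow branching program in front of several copies of $F$. We show that each layer of the program essentially squares the ratio.

## 3 Random Restrictions and Random Paths

### 3.1 Stage 1: From a circuit to a low-degree polynomial

Call a subcube of a block *centered* if it has exactly $m_0$ free bits and its fixed bits sum to zero. Independently for each block, sample:

1. a restriction $\rho\sim\mathcal R_p$, with $p=s^{-2}$;
2. a centered subcube $\kappa$, uniform among those contained in $\rho$ if there are any, and uniform among all centered subcubes otherwise;
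3. a random path $y_0,\dots,y_s$ on the free bits of $\kappa$.

Then $L(y_t)=t$. Write $\zeta=y_0$, and let $\omega\subseteq\kappa$ be the $s$-dimensional subcube spanned by the path. The only point of $\omega$ with level 0 is $\zeta$.

**Lemma 6** *Let $C$ be a depth-$d$ TAC⁰ circuit of size at most $S$, where $n\le S\le n^{\log n}$. Let $D=\lceil7\log S/\log s\rceil$, so that $D\le s^{1/8}$.*

*(a) With probability $1-o(1)$, we have $\kappa\subseteq\rho$ in every block, and $P$ has degree at most $D$ on the product of the $\rho$'s. This event depends only on the $\rho$'s.*

*(b) Averaged over the sampling, a uniform point of $\rho$ is uniform on the block. Each $y_t$, and a uniform point of $\omega$ or of $\kappa$, has density at most $m$ relative to the uniform distribution.*

**Proof:** (a) A centered subcube of $\rho$ exists if at most $(m-m_0)/2$ bits are fixed to each value. Each of these two counts has mean $(m-s^{26})/2$. By Hoeffding's inequality a block fails with probability at most $e^{-s}$, and we take a union bound over blocks.

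In Lemma 5 we have $4ep'\log S=e(40\log S)^{d-1}s^{-2}\le1/s$. Its failure probability is therefore at most $S^{-2}+S^5s^{-D}\le2S^{-2}$.

(b) The first claim is immediate. The other distributions are invariant under permutations of the block, so it suffices to compare the distributions of their levels. Let $\beta_N(t)$ be the probability that $N$ uniform bits have level $t$. Since $s\ll\sqrt{m_0}$,
$$\beta_m(t),\ \beta_{m_0}(t)\ge1/m\qquad(0\le t\le s).\tag{2}$$
This handles $y_t$ and $\omega$. For $t\ge 0$, the ratio $\beta_N(t+1)/\beta_N(t)=(N/2-t)/(N/2+t+1)$ increases with $N$. Hence $\beta_{m_0}(t)/\beta_m(t)$ is largest at $t=0$, where it is at most $m$. This handles $\kappa$. ■

### 3.2 Stage 2: From a low-degree polynomial to a univariate one

We first upgrade Theorem 4 from signs to values. Comparisons between a polynomial and its derivatives are central to [Kan14, KKL17], where the bounds depend exponentially on the degree. We need polynomial dependence.

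**Lemma 7** *Let $q$ have degree at most $D$, where $D\ge 1$, and let $0<\eta\le1$. Then*
$$\Pr\big[|q(x')-q(x)|>\eta|q(x)|\big]\le33D\eta^{-2}N^{-1/4}$$
*in each of the following experiments.*

*(a) The point $x$ is uniform in $\{-1,1\}^N$, and $x'=x^i$ for a uniform $i$.*

*(b) The point $x$ is uniform on a Hamming slice with at least $N$ bits of each sign, and $x'$ is obtained by exchanging a uniform $+1$ with a uniform $-1$.*

**Proof:** (a) We may assume $N\ge16$, since otherwise the bound exceeds 1. Put $\theta=\eta/3$ and
$$a_i=\frac{q(x)+q(x^i)}2,\qquad b_i=\frac{q(x)-q(x^i)}2,\qquad u_i=\theta^2a_i^2-b_i^2.$$
The polynomial $u_i$ has degree at most $2D$ and does not depend on $x_i$. If $u_i(x)\ge0$, then
$$|q(x^i)-q(x)|\le\frac{2\theta}{1-\theta}|q(x)|\le\eta|q(x)|.$$
So it suffices to bound $\Pr[u_i(x)<0]$.

Choose distinct random coordinates $i_1,\dots,i_k$, where $k=\lceil N^{1/4}\rceil$. Let $I$ be their set, and let $\mathbf E_I$ denote averaging over the bits in $I$. We pass from $u_{i_1}$ to $\mathbf E_Iu_{i_1}$ by averaging over $i_2,\dots,i_k$ in turn.

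At each step the current polynomial $w$ is defined on at least $N/2$ remaining variables, and the next coordinate $i$ is uniform among them. The sign at $x$ can change only if $\mathrm{sign}\,w(x)\ne\mathrm{sign}\,w(x^i)$. By Theorem 4,
$$\Pr[\mathrm{sign}\,u_{i_1}(x)\ne\mathrm{sign}\,\mathbf E_Iu_{i_1}(x)]\le(k-1)\frac{16D}{\sqrt{N/2}}\le23DN^{-1/4}.$$

Now fix $x$ and $I$. The Fourier expansion on this subcube gives
$$\mathbf E_Ia_i^2+\mathbf E_Ib_i^2=\mathbf E_Iq^2\quad(i\in I),\qquad\sum_{i\in I}\mathbf E_Ib_i^2\le D\,\mathbf E_Iq^2.$$
If $\mathbf E_Iu_i<0$, then $\mathbf E_Ib_i^2>\frac{\theta^2}{1+\theta^2}\mathbf E_Iq^2$. At most $D(1+\theta^{-2})\le10D/\eta^2$ indices $i\in I$ can satisfy this. Since $i_1$ is uniform in $I$, we get $\Pr[\mathbf E_Iu_{i_1}(x)<0]\le10D/(\eta^2k)$. Adding the two bounds proves (a).

(b) Choose $N$ disjoint pairs of coordinates at random, and require each pair to contain one bit of each sign. Fix the other coordinates at random so as to lie on the slice. Then $q$ has degree at most $D$ in the $N$ orientations of the pairs. By symmetry, a random edge of this cube is distributed as $(x,x')$, so (a) applies. ■

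The next lemma is our main tool for Theorem 1.

**Lemma 8 (Pointwise symmetrization)** *Let $q$ have degree at most $D$ on $\{-1,1\}^N$, where $D\ge1$ and $N\ge8s$ is even. Let $y_0,\dots,y_s$ be a random path. Except with probability $200s^5DN^{-1/4}$, there is a univariate $g$ of degree at most $D$ such that*
$$g(t)=\lambda_t\,q(y_t)\quad\text{with }\tfrac12\le\lambda_t\le2,\qquad\text{for all }t=0,\dots,s.$$

**Proof:** Identify a point with its set of $+1$ coordinates. Choose distinct random coordinates $j_1,\dots,j_s$ outside $y_s$, and let $J_l=\{j_1,\dots,j_l\}$. For $0\le a\le l$ and $X$ disjoint from $J_l$, define
$$q_{l,a}(X)=\mathop{\mathbf E}_{T\subseteq J_l,\ |T|=a}q(X\cup T).$$
This is a polynomial of degree at most $D$ in the coordinates outside $J_l$. Conditioning on whether $j_{l+1}\in T$ gives
$$q_{l+1,a}(X)=\frac{l+1-a}{l+1}\,q_{l,a}(X)+\frac a{l+1}\,q_{l,a-1}(X\cup\{j_{l+1}\}),\tag{3}$$
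where a term with coefficient zero is omitted.

Let $\eta=1/(2s)$, and consider $0\le a\le l<s$ and $0\le u<s$. Given $J_l$, the pair $(y_{u+1},\,y_u\cup\{j_{l+1}\})$ is a random exchange on a slice of the remaining coordinates. That slice has at least $N/4$ bits of each sign. Apply Lemma 7(b) and take a union bound over at most $s^3$ triples. Except with probability $200s^5DN^{-1/4}$, all triples satisfy
$$\big|q_{l,a}(y_u\cup\{j_{l+1}\})-q_{l,a}(y_{u+1})\big|\le\eta\,|q_{l,a}(y_{u+1})|.\tag{4}$$

Assume (4). We claim that whenever $a\le l$ and $u+a\le s$,
$$q_{l,a}(y_u)=\lambda\,q(y_{u+a})\quad\text{for some }\lambda\in[(1-\eta)^l,(1+\eta)^l].$$
This is trivial for $l=0$. For the inductive step, put $X=y_u$ in (3). Apply the hypothesis to the first term, and apply (4) followed by the hypothesis to the second. The result is a convex combination of two multiples of $q(y_{u+a})$, each with a factor in the required range.

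Finally take $g(t)=q_{s,t}(y_0)$. Symmetrization on the coordinates $J_s$ shows that this is a polynomial in $t$ of degree at most $D$. Also $(1-\eta)^s\ge1/2$ and $(1+\eta)^s\le2$. ■

### 3.3 Oscillation forces growth

**Lemma 9** *Let $g$ have degree at most $s^{1/8}$, with $|g(t)|\le B$ for $t=0,\dots,s$. Suppose that $(-1)^tg(t)\ge-s^{-r}B$ for $t=1,\dots,r+1$. Then $|g(0)|\le s^{-r/2}B$.*

**Proof:** Let $\|\cdot\|$ be the maximum absolute value on $[0,s]$. The Markov brothers' inequality gives $\|g\|\le B+\frac12\|g'\|\le B+s^{-3/4}\|g\|$, so $\|g\|\le2B$. Applying it $r$ times bounds the $r$-th forward differences:
$$|\Delta^rg(0)|,\ |\Delta^rg(1)|\le\|g^{(r)}\|\le2^{r+1}s^{-3r/4}B.$$
For $1\le t\le r+1$ we have $|g(t)|\le(-1)^tg(t)+2s^{-r}B$. Therefore
$$\Sigma:=\sum_{j=0}^r\binom rj|g(j+1)|\le|\Delta^rg(1)|+2^{r+1}s^{-r}B\le2^{r+2}s^{-3r/4}B.$$
Since $\binom rj\le r\binom r{j-1}$,
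$$|g(0)|\le|\Delta^rg(0)|+r\Sigma\le(r+1)2^{r+2}s^{-3r/4}B\le s^{-r/2}B.\qquad■$$

## 4 Proof of the Separation

### 4.1 The function and the upper bound

Let
$$Q(t)=-t^2\prod_{i=1}^r(2i+1-2t).$$
Its only integer zero is 0, and its sign at $t=1,\dots,r+1$ is $(-1)^t$. For blocks $z_1,\dots,z_k$, let $F_k=\mathrm{sign}\,Q(L(z_j))$, where $j$ is the first index with $L(z_j)\ne0$. If there is no such index, let $F_k=1$. With $H=(4m)^{r+3}$,
$$F_k=\mathrm{sign}\Big(1+\sum_{j=1}^kH^{k+1-j}Q(L(z_j))\Big),\tag{5}$$
because the first nonzero term of the sum dominates everything after it. The polynomial in (5) never vanishes.

Expand (5) in $0/1$ variables, so that its monomials are AND gates. There are at most $1+k(m+1)^{r+2}$ monomials. Their coefficients are integers with absolute values summing to at most $1+kH^k(4m)^{r+2}$. So for $k\le\lceil\log n\rceil$, the function $F_k$ is a depth-2 TAC⁰ circuit of size at most $n$ and weight $n^{O(k)}$.

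The function of Theorem 1 is $F=F_{\lceil\log n\rceil}$. It differs from $F_k$ only when the first $k$ levels vanish, which has probability at most $m^{-k/2}$. Taking $k=\lceil2\log(1/\epsilon)/\log m\rceil$ gives an $\epsilon$-approximator in MAC⁰ of size $n^{O(k)}$. This is the upper bound.

### 4.2 The lower bound

**Lemma 10** *Let $1\le k\le\log n$. Every depth-$d$ TAC⁰ circuit $C$ of size at most $n^{\log n}$ that $m^{-2k}$-approximates $F$ has weight at least $n^{k/1000}$.*

**Proof:** Sample as in Section 3.1, with $S=n^{\log n}$. Write $y_{j,0},\dots,y_{j,s}$ for the path in block $j$. Give the blocks after the $k$-th a uniform assignment $z$ consistent with their restrictions. For $\mathbf t\in\{0,\dots,s\}^k$, put
$$X(\mathbf t)=(y_{1,t_1},\dots,y_{k,t_k},z),\qquad v(\mathbf t)=F(X(\mathbf t)).$$
The value $v(\mathbf t)$ depends on $\mathbf t$ and $z$, but not on the paths.

By Lemma 6(b), each $X(\mathbf t)$ has density at most $m^k$. Hence $C$ is correct on all these points except with probability $(s+1)^km^{-k}=o(1)$.

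For $j\in[k]$ and $b=\pm1$, define a function on $\kappa_j$ by
$$q_{j,b}(y)=\sum P(\zeta_1,\dots,\zeta_{j-1},y,y_{j+1,t_{j+1}},\dots,y_{k,t_k},z).$$
The sum ranges over those $(t_{j+1},\dots,t_k)$ with $v(0,\dots,0,t_{j+1},\dots,t_k)=b$. This function does not depend on the path in block $j$. On the event of Lemma 6(a), it has degree at most $D$. So the conclusion of Lemma 8 holds for all $2k$ of these functions, except with probability $400ks^5Dm_0^{-1/4}=o(1)$.

Fix an outcome for which all these events hold, and let
$$A_j=\sum_{\mathbf t:\ t_1=\dots=t_j=0}|P(X(\mathbf t))|.$$
Every summand of $q_{j,b}(\zeta_j)$ has sign $b$, so $A_j=\sum_b|q_{j,b}(\zeta_j)|$. For $1\le t\le r+1$, every summand of $q_{j,b}(y_{j,t})$ has sign $(-1)^t$. Applying Lemma 9 to the polynomial supplied by Lemma 8 gives
$$|q_{j,b}(\zeta_j)|\le4s^{-r/2}\max_{0\le t\le s}|q_{j,b}(y_{j,t})|.$$
The two values of $b$ involve disjoint sets of summands of $A_{j-1}$. Summing over $b$ therefore gives $A_j\le4s^{-r/2}A_{j-1}$. By (1),
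$$1\le A_k\le(4s^{-r/2})^kA_0\le\big(4(s+1)s^{-r/2}\big)^k(2W+1).$$
Since $r\to\infty$, this gives $W\ge s^{rk/3}\ge n^{k/1000}$. ■

**Proof of Theorem 1:** For large $n$, the assumption $\epsilon\le(\log n)^{-500d}$ implies $\epsilon\le m^{-2}$. Apply Lemma 10 with $k=\lfloor\log(1/\epsilon)/(2\log m)\rfloor$. A MAC⁰ approximator either has size greater than $n^{\log n}$, or has weight, and hence size, at least $n^{k/1000}$. This matches Section 4.1. ■

## 5 Proof of the Weight Bound

### 5.1 A branching program over levels

Let $\ell=\lceil\log\log n\rceil$ and $h=\lfloor r/\ell\rfloor$. The program has a node $(i,a)$ for each layer $0\le i\le h$ and each $a\in\{0,1\}^\ell$. Every node owns a separate group $R_{i,a}$ of blocks. The group has $r$ blocks if $i=0$ and $\ell$ blocks otherwise. Define
$$G_{0,a}=F_r(R_{0,a}),\qquad G_{i,a}=G_{i-1,\,a\oplus b^*},$$
where $b^*\in\{0,1\}^\ell$ records which blocks of $R_{i,a}$ have nonzero level. The function of Theorem 3 is $G=G_{h,0}$. It has $N\le m^2$ variables.

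To write $G$ as a TAC⁰ circuit, let $p_{0,a}$ be the polynomial (5) for $G_{0,a}$. If $L_1,\dots,L_\ell$ are the levels in $R_{i,a}$, set
$$p_{i,a}=\sum_{b\in\{0,1\}^\ell}H_i^{|b|}\Big(\prod_{j:\,b_j=1}L_j^2\Big)p_{i-1,\,a\oplus b}.$$
Only the terms with $b\le b^*$ coordinatewise are nonzero. For a large enough integer $H_i$, the term $b=b^*$ dominates. By induction, $p_{i,a}$ never vanishes and has sign $G_{i,a}$.

The degree of $p_{h,0}$ is at most $2\ell h+r+2\le3r+2$. So it has at most $(N+1)^{3r+2}\le n^{0.6+o(1)}$ monomials, and $G$ is a depth-2 TAC⁰ circuit of size at most $n$.

### 5.2 Subcubes associated with routes

Let $C$ be an approximator as in Theorem 3. Sample as in Section 3.1, with $S=n^{(\log\log n)/20}$. Since $\log s\ge16\log\log n$, we have $D\le(\log n)/40$. In particular,
$$3^D\le n^{0.04}\qquad\text{and}\qquad D<2^\ell.$$
Put $\Lambda=3(3N)^D$. For a subcube $K$, write $\|K\|=\max_K|P|$. The next lemma says that a few variables suffice to keep $P$ large.

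**Lemma 11** *Suppose $P$ has degree at most $D$ on a subcube $K$. There is a set $T$ of at most $D$ free variables of $K$ such that $\mathbf E_{K'}|P|\ge\|K\|/\Lambda$ for every subcube $K'\subseteq K$ that leaves $T$ free.*

**Proof:** Take the Fourier expansion on $K$, and choose $T$ of size at most $D$ to maximize $|\widehat P(T)|(3N)^{|T|}$. We have $\sum_U(3N)^{-|U|}\le(1+\frac1{3N})^N<\frac32$. Hence
$$\|K\|\le\sum_U|\widehat P(U)|\le\tfrac32(3N)^D|\widehat P(T)|.$$
On $K'$, the coefficient of $T$ is $\sum_U\pm\widehat P(T\cup U)$, where $U$ ranges over sets of newly fixed variables. Since $|\widehat P(T\cup U)|\le(3N)^{-|U|}|\widehat P(T)|$, this coefficient has absolute value at least $|\widehat P(T)|/2$. Its absolute value is also at most $\mathbf E_{K'}|P|$. ■

To *pin* a block is to fix it to its point $\zeta$. A *route* is a sequence $\pi$ of at most $h$ labels $b\in\{0,1\}^\ell$. Following these labels from $(h,0)$ leads to a node $(i,a)$. We call the route *complete* if $i=0$.

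The subcube $K_\pi$ is defined block by block. At a node that the route leaves with label $b$, pin the $j$-th block if $b_j=0$, and confine it to $\omega$ if $b_j=1$. Confine every other block to $\rho$.

The *column* of $(i,a)$ is $R_{i,a}\cup R_{i-1,a}\cup\dots\cup R_{0,a}$. Let $K_\pi^*$ be obtained from $K_\pi$ by pinning the column of the node where $\pi$ ends.

### 5.3 Growth at the last layer

**Lemma 12** *With probability $1-o(1)$, the event of Lemma 6(a) holds and every complete route $\pi$ satisfies $\|K_\pi^*\|\le\Lambda^{-2}\|K_\pi\|$.*

**Proof:** Fix a complete route $\pi$, ending at $(0,a)$. For $0\le j\le r$, obtain $K^j$ from $K_\pi$ by pinning the first $j$ blocks of $R_{0,a}$ and confining its other blocks to $\kappa$. Thus $K^r=K_\pi^*$. Let $A_j=\mathbf E_{K^j}|P|$.

Call a point *bad* if $C\ne F_r(R_{0,a})$ there. At a bad point, either $C\ne G$ or the program does not follow $\pi$. By Lemma 6(b), a uniform point of $K^j$ has density at most $m^{2r}\le n^{0.2}$, averaged over the sampling. It fails to follow $\pi$ with probability at most $\ell h2^{-s}$. So the expected fraction of bad points in $K^j$ is at most $2n^{-0.8}$. This fraction exceeds $n^{-0.6}$ with probability at most $2n^{-0.2}$.

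Now fix $j\ge1$, and condition on everything except the path in the $j$-th block of $R_{0,a}$. This determines $K^{j-1}$. Suppose the event of Lemma 6(a) holds and the bad fraction of $K^{j-1}$ is at most $n^{-0.6}$. In what follows, expectations are over $K^{j-1}$. Cauchy–Schwarz and hypercontractivity give
$$\mathbf E[|P|\mathbf 1_{\rm bad}]\le n^{-0.3}3^DA_{j-1}\le n^{-1/4}A_{j-1}.$$
Let $L$ be the level of the $j$-th block, and put $B=mA_{j-1}$. By (2), for $0\le t\le s$,
$$\mathbf E[|P|\mid L=t]\le B,\qquad\mathbf E[|P|\mathbf 1_{\rm bad}\mid L=t]\le n^{-1/4}B\le s^{-r}B.\tag{6}$$

Let $v$ be the value that $F_r(R_{0,a})$ would take if $L$ were 0. It depends only on later blocks. By symmetrization, for $\sigma=\pm1$ the function
$$g_\sigma(t)=\mathbf E[P\,\mathbf 1_{v=\sigma}\mid L=t]$$
is a polynomial of degree at most $D$. When $1\le t\le r+1$, the sign of $P$ is $(-1)^t$ at every point with $L=t$ that is not bad. So (6) shows that $g_\sigma$ satisfies the hypotheses of Lemma 9. Consequently
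$$\mathbf E[|P|\mid L=0]\le g_1(0)-g_{-1}(0)+2s^{-r}B\le4ms^{-r/2}A_{j-1}.$$

The left side is the expectation of $A_j$ over the choice of $\zeta$ in the $j$-th block. Thus $A_j\le s^{-r/4}A_{j-1}$ except with probability $4ms^{-r/4}$.

There are at most $r2^r$ pairs $(\pi,j)$, and $r2^r(2n^{-0.2}+4ms^{-r/4})=o(1)$. So with probability $1-o(1)$, every complete route has $A_r\le s^{-r^2/4}A_0$. Lemma 11 with $K'=K=K_\pi^*$ then gives
$$\|K_\pi^*\|\le\Lambda A_r\le\Lambda s^{-r^2/4}\|K_\pi\|.$$
Finally, $\log\Lambda=O(\log n\log m)$, whereas $r^2\log s=\Omega(\log^2n/\log m)$. Hence $s^{r^2/4}\ge\Lambda^3$ for large $n$. ■

### 5.4 Each layer squares the growth

Fix an outcome satisfying Lemma 12.

**Lemma 13** *Every route $\pi$ ending in layer $i$ satisfies $\|K_\pi^*\|\le\Lambda^{-1-2^i}\|K_\pi\|$.*

**Proof:** Lemma 12 is the case $i=0$. Suppose $\pi$ ends at $(i,a)$ with $i\ge1$. Write $\pi b$ for its extension by the label $b$. Since $\zeta\in\omega\subseteq\rho$ in every block,
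$$K_{\pi0}\subseteq K_{\pi b}\subseteq K_\pi\qquad\text{for all }b.$$

Apply Lemma 11 to $K_{\pi0}$ to obtain a set $T$. The columns of the $2^\ell>D$ nodes $(i-1,a\oplus b)$ are disjoint, so for some $b$ the column misses $T$. Let $K'$ be $K_{\pi0}$ with this column pinned. Then $K'\subseteq K_{\pi b}^*$, and the inductive hypothesis for $\pi b$ gives
$$\|K_{\pi0}\|\le\Lambda\|K'\|\le\Lambda\|K_{\pi b}^*\|\le\Lambda^{-2^{i-1}}\|K_{\pi b}\|\le\Lambda^{-2^{i-1}}\|K_\pi\|.$$

We also have $K_\pi^*=K_{\pi0}^*$. Using the inductive hypothesis a second time, now for $\pi0$,
$$\|K_\pi^*\|\le\Lambda^{-1-2^{i-1}}\|K_{\pi0}\|\le\Lambda^{-1-2^i}\|K_\pi\|.\qquad■$$

**Proof of Theorem 3:** Apply Lemma 13 to the empty route. By (1), $2W+1\ge\Lambda^{1+2^h}$, so $W\ge3^{2^h}$. Since $h=\Theta(\log n/(d(\log\log n)^2))$, the theorem follows. ■

Our arguments leave two questions open. We do not know whether TAC⁰ and MAC⁰ can be separated at constant error. We also do not know whether quasi-polynomial-size MAC⁰ always suffices at error $1/n$. Our examples cannot decide the second question, since they depend on only polylogarithmically many variables.
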